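# Smooth Maps into the Domain of a Maximal Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be maximal monotone on a real Hilbert space and let $0\le\alpha\le1$. It is shown that every $C^2$ map from a $k$-dimensional convex body into $\operatorname{cl}\operatorname{dom}M$ is a $C^{1,\alpha}$-limit of maps which leave $\operatorname{dom}M$ only on a set of Hausdorff dimension at most $k-1+\alpha$. It is also a $C^2$-limit of maps which leave $\operatorname{dom}M$ only on a null set. An example shows that both results are optimal on the Hölder scale. On every infinite-dimensional separable Banach space we construct a densely defined subdifferential such that every nonconstant $C^{1,\alpha}$ map leaves its domain on a set of dimension at least $k-1+\alpha$, and every $C^{2,\alpha}$ immersion with $\alpha>0$ meets its domain only in a set of dimension zero.

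**Mathematics Subject Classification (2020):** 47H05, 28A78, 49J52.

**Key words:** maximal monotone, nearly convex, virtually convex, Hausdorff dimension, property (Q).

## 1 Introduction

Löhne [7] characterized the maximal monotone mappings $M:\mathbb R^q\rightrightarrows\mathbb R^q$ by five conditions. Four of them remain necessary in any Hilbert space. We ask how much survives of the fifth, the near convexity of the domain, which goes back to Minty [9].

Put $D:=\operatorname{cl}\operatorname{dom}M$. In $\mathbb R^q$, near convexity means that $D$ is convex and that its relative interior belongs to $\operatorname{dom}M$. Hence a small homothety moves any smooth map with values in $D$ into $\operatorname{dom}M$. In infinite dimensions we measure the failure of this property by the *exceptional set*
$$E(u):=\{t\mid u(t)\notin\operatorname{dom}M\}$$
of a map $u$ defined on a convex body in $\mathbb R^k$. For every maximal monotone $M$ on a Hilbert space and $0\le\alpha\le1$, we show that each $C^2$ map into $D$ can be approximated

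(i) in $C^{1,\alpha}$ by maps $u$ with $\dim E(u)\le k-1+\alpha$;

(ii) in $C^2$ by maps $u$ for which $E(u)$ is a Lebesgue null set.

On every infinite-dimensional separable Banach space we then construct one densely defined subdifferential such that, for all $k$ and $\alpha$,

(iii) $\dim E(u)\ge k-1+\alpha$ for every nonconstant $u$ of class $C^{1,\alpha}$;

(iv) the complement of $E(u)$ has dimension zero for every immersion $u$ of class $C^{2,\alpha}$, $\alpha>0$.

Thus the optimal dimension of the exceptional set grows linearly between one and two derivatives, and beyond two derivatives the domain may be missed almost entirely. In Hilbert space the example can be chosen to have Cesari's property (Q), the additional condition studied in [7].

Voisei [14] extended Löhne's theorem to domains with nonempty relative interior in Banach spaces. Without such an assumption, the closest result is Rockafellar's *virtual convexity* [12]. In a reflexive space it yields uniform approximation by continuous maps into $\operatorname{dom}M$; in a Hilbert space the resolvent makes them Lipschitz. For the convexity of $D$ in general see [2]. For $k=1$, the theory of the inclusion $u''\in M(u)$, due to Barbu [1] and Brezis [3], provides curves of class $W^{2,2}\subset C^{1,1/2}$ with a null exceptional set. We know of no earlier bounds for the dimension of this set.

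Our energy estimate is the one underlying [1, 3]. We apply it to an elliptic equation with a scalar coefficient in front of $M$, chosen by a fixed point argument so as to control all Frostman measures at once. The step to $C^2$ is a Lusin type approximation (compare [6]) that respects a convex constraint. The example deforms a weighted $\ell^1$-norm, and the dimension count in (iii) follows the classical pattern of Jarník's theorem (see [5]).

## 2 Preliminaries

Let $H$ be a real Hilbert space and let $M:H\rightrightarrows H$ be maximal monotone. We use the following facts from [4]. The set $D$ is convex, and $\operatorname{gph}M$ is sequentially closed for strong $\times$ weak convergence. In particular, $\operatorname{dom}M$ is an $F_\sigma$ set. The *resolvent* $J_\lambda:=(I+\lambda M)^{-1}$ is nonexpansive and tends to the identity on $D$ as $\lambda\searrow0$. The *Yosida approximation* $M_\lambda:=(I-J_\lambda)/\lambda$ is monotone and Lipschitz, and $M_\lambda x\in M(x-\lambda M_\lambda x)$. Consequently, for $x\in H$ and $(z,z^*)\in\operatorname{gph}M$,
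$$\langle x-z,M_\lambda x-z^*\rangle\ge\lambda\langle M_\lambda x,M_\lambda x-z^*\rangle\ge-\tfrac\lambda4\|z^*\|^2.\tag{1}$$
We say that $M$ has *property (Q)* if $\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}M(B(x,\delta))\subset M(x)$ for all $x$.

A *convex body* is a compact convex set with nonempty interior. Derivatives of maps on a convex body are required to extend continuously to its boundary. A map is of class $C^{r,\alpha}$ if it is $C^r$ and its $r$-th derivative is locally $\alpha$-Hölder, and $C^{1,0}:=C^1$. An *immersion* is a map whose derivative is everywhere injective.

Maps on $\mathbb T:=\mathbb R^k/\mathbb Z^k$ are identified with periodic maps on $\mathbb R^k$, and unmarked integrals are taken over $\mathbb T$. We fix a smooth radial probability density $\rho$ supported in the unit ball and set $\rho_r:=r^{-k}\rho(\cdot/r)$. Lebesgue measure, Hausdorff measure and Hausdorff dimension of a set $E$ are written $|E|$, $\mathcal H^s(E)$ and $\dim E$. Three standard results are needed.

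**(F1)** [8, Theorem 8.8] A Borel set $E\subset\mathbb R^k$ with $\mathcal H^s(E)>0$ carries a nonzero compactly supported measure $\mu$ with $\mu(B(t,r))\le r^s$ for all $t$ and $r$.

**(F2)** [8, Theorem 7.7] If $E\subset\mathbb R\times\mathbb R^{k-1}$, $0\le\beta\le1$ and $\mathcal H^{k-1+\beta}(E)=0$, then almost every section $\{s\mid(s,y)\in E\}$ is $\mathcal H^\beta$-null.

**(F3)** [5, Example 4.6] Let $E_0\supset E_1\supset\dots$ be nonempty finite unions of disjoint compact intervals whose maximal length tends to zero. Suppose that each interval of $E_{n-1}$ contains at least $m_n\ge2$ intervals of $E_n$, separated by gaps of length at least $\varepsilon_n$, where $0<\varepsilon_{n+1}<\varepsilon_n$. Then
$$\dim\bigcap_nE_n\ge\liminf_{n\to\infty}\frac{\log(m_1\cdots m_{n-1})}{-\log(m_n\varepsilon_n)}.$$

For $\tau>0$, the operator $(I-\tau\Delta)^{-1}$ is convolution with the Bessel kernel
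$$G(t)=\int_0^\infty e^{-s}(4\pi\tau s)^{-k/2}e^{-|t|^2/(4\tau s)}\,ds,$$
see [13, Chapter V]. This is a probability density in $W^{1,1}(\mathbb R^k)$ and an approximate identity as $\tau\searrow0$. For $0<|t|\le1$ we have $G+|\nabla G|\le C|t|^{1-k}$ and $|\nabla^2G|\le C|t|^{-k}$, and these functions decay exponentially at infinity. For $0<r\le1$ put
$$\omega_\alpha(r):=r^\alpha\quad(0<\alpha\le1),\qquad\omega_0(r):=(1-\log_2r)^{-2}.$$
The following potential estimate is classical.

**Lemma 2.1** *Let $h:\mathbb T\to H$ be bounded and strongly measurable, and suppose that $m:=\|h(\cdot)\|$ satisfies*
$$\forall t\in\mathbb R^k,\ \forall r\in(0,1]:\quad\int_{B(t,r)}m\le\varepsilon\,r^{k-1}\omega_\alpha(r).\tag{2}$$
*Then $w:=G*h$ satisfies $\|w\|_{C^1}\le C\varepsilon$ and*
$$\|\nabla w(t)-\nabla w(t')\|\le C\varepsilon\sum_{i\ge0}\omega_\alpha(2^{-i})\min\{1,2^i|t-t'|\},\tag{3}$$
*where $C=C(k,\tau,\alpha)$. The sum tends to zero with $|t-t'|$. For $\alpha<1$ we have $\|w\|_{C^{1,\alpha}}\le C\varepsilon$, and for $\alpha=1$ we have $\|w\|_{W^{2,2}}\le C\varepsilon$.*

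**Proof.** Let $\Gamma$ be $G$ or one of its first partial derivatives. A dyadic partition of unity gives $\Gamma=\Gamma_\infty+\sum_{i\ge0}\Gamma_i$. Here $\Gamma_i$ is supported in $B(0,2^{-i})$, with $|\Gamma_i|\le C2^{i(k-1)}$ and $|\nabla\Gamma_i|\le C2^{ik}$, while $\Gamma_\infty$ is smooth and decays exponentially together with its gradient. By (2), $\Gamma_i*h$ is bounded by $C\varepsilon\omega_\alpha(2^{-i})$ and has Lipschitz constant at most $C\varepsilon2^i\omega_\alpha(2^{-i})$. The term $\Gamma_\infty*h$ obeys the bounds for $i=0$.

Summation proves the first two estimates. For $0<\alpha<1$ the sum in (3) is $O(|t-t'|^\alpha)$. For $\alpha=1$, (2) gives $m\le C\varepsilon$ almost everywhere, and Plancherel's theorem applies. $\square$

## 3 Results

Up to and including Theorem 3.4, $M$ is an arbitrary maximal monotone mapping on $H$. We equip $V:=W^{1,2}(\mathbb T;H)$ with the inner product $(u,w)_\tau:=\int\langle u,w\rangle+\tau\int\langle\nabla u,\nabla w\rangle$. We first solve a regularized problem.

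**Proposition 3.1** *Let $\psi:\mathbb T\to\operatorname{co}\{x_1,\dots,x_N\}$ be continuous, where $x_l\in\operatorname{dom}M$. Let $\tau>0$, $\alpha\in[0,1]$ and $\varepsilon,\lambda\in(0,1]$, and put*
$$S_\lambda:=\{m\in L^2(\mathbb T)\mid0\le m\le1/\lambda,\ m\text{ satisfies (2)}\}.$$
*Then there are $u\in V$ and $m\in S_\lambda$ such that, with $v:=M_\lambda u$ and $a:=m/(1+\|v\|)$,*
$$\forall w\in V:\quad(u,w)_\tau+\int a\langle v,w\rangle=\int\langle\psi,w\rangle,\tag{4}$$
$$\forall m'\in S_\lambda:\quad\int m'\|v\|\le C,\tag{5}$$
*where $C$ does not depend on $\lambda$.*

**Proof.** (A) For a given measurable $a$ with $0\le a\le1/\lambda$, equation (4) with $v=M_\lambda u$ is governed by a strongly monotone Lipschitz operator on $V$. It therefore has a unique solution $u_a$. Testing with $u_a$ and with $u_b-u_a$, and using the monotonicity of $M_\lambda$, we get
$$\|u_a\|_\tau\le\|\psi-aM_\lambda0\|_{L^2},\qquad\|u_b-u_a\|_\tau\le\|(b-a)M_\lambda u_a\|_{L^2}.$$
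Thus the $u_a$ form a bounded set in $V$. By dominated convergence they depend continuously on $a$ in the $L^2$-metric.

For $0\le s\in L^2(\mathbb T)$ let $m(s)$ be the projection of $s/\lambda$ onto the closed convex set $S_\lambda$. Put $\Theta(s):=\|M_\lambda u_a(\cdot)\|$, where $a=m(s)/(1+s)$. The map $\Theta$ is continuous on the positive cone of $L^2(\mathbb T)$. Its range is bounded in the scalar space $W^{1,2}(\mathbb T)$, hence relatively compact in $L^2(\mathbb T)$. Schauder's theorem gives a fixed point $s$. With $m:=m(s)$ and $u:=u_a$ we have $s=\|v\|$ and (4).

(B) By (4), $u=G*\psi-G*(av)$. Since $\|av\|\le m$, Lemma 2.1 bounds $u$ uniformly, independently of $\lambda$. Choose $x_l^*\in M(x_l)$. By (1),
$$\langle x_l-u,v\rangle\le\langle x_l-u,x_l^*\rangle+\tfrac14\|x_l^*\|^2\le C,$$
and so $\langle\psi-u,v\rangle\le C$ on $\mathbb T$. As $M_\lambda$ is Lipschitz and monotone, difference quotients show that $v\in V$ and $\int\langle\nabla u,\nabla v\rangle\ge0$. Taking $w=v$ in (4) gives $\int as^2\le C$. Since $s\le s^2/(1+s)+1$,
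$$\int ms\le\int as^2+\int m\le C.$$
Finally, for $m'\in S_\lambda$ the projection satisfies $\int(s-\lambda m)(m'-m)\le0$. Because $0\le\lambda m\le1$, we obtain $\int m's\le\int ms+\int m'\le C$. $\square$

Next we let $\lambda$ tend to zero. Bounded sets of $H$ need not be relatively compact, and strong convergence has to be obtained from monotonicity.

**Lemma 3.2** *Let $\varphi\in C^2(\mathbb T;D)$ and $\alpha\in[0,1]$. There are maps $u\in C^1(\mathbb T;D)$ arbitrarily close to $\varphi$, in $C^{1,\alpha}$ if $\alpha<1$ and in $W^{2,2}$ if $\alpha=1$, such that $\mathcal H^{k-1+\alpha}(E(u))=0$ if $\alpha>0$ and $\dim E(u)\le k-1$ if $\alpha=0$.*

**Proof.** (A) Choose $r$ such that $\rho_r*\varphi$ is $C^2$-close to $\varphi$. In this convolution replace $\varphi$ by a uniformly close step function with finitely many values, all in $\operatorname{dom}M$. We obtain a smooth map $\psi$ as in Proposition 3.1 which is $C^2$-close to $\varphi$. Fix $\tau$ so small that $G*\psi$ is $C^2$-close to $\psi$. It suffices to approximate $G*\psi$.

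Fix $\varepsilon$, let $\lambda_n\searrow0$, and let $u_n,m_n,v_n,a_n$ be given by Proposition 3.1. The differences $u_n-G*\psi$ satisfy the estimates of Lemma 2.1. In particular, the $u_n$ are uniformly bounded and uniformly Lipschitz. After a diagonal extraction, $u_n(t)\rightharpoonup u(t)$ for every $t$, where $u$ is Lipschitz. Then also $u_n\rightharpoonup u$ in $V$.

A small positive constant belongs to every $S_\lambda$. Hence (5) yields
$$\int\operatorname{dist}(u_n,D)\le\lambda_n\int\|v_n\|\to0.$$
The distance to $D$ is weakly lower semicontinuous, so Fatou's lemma and the continuity of $u$ give $u(\mathbb T)\subset D$.

(B) For $\eta>0$ put $z:=J_\eta u$ and $z^*:=M_\eta u$. These maps are continuous, and $\langle u-z,z^*\rangle\ge0$. From (1) we get, at every point of $\mathbb T$,
$$\langle u_n-u,v_n\rangle\ge\langle u_n-u,z^*\rangle-\tfrac{\lambda_n}4\|z^*\|^2-\|u-z\|\,\|v_n\|.$$
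The first two terms on the right tend to zero uniformly, the first one by equicontinuity. Moreover, $\int a_n(1+\|v_n\|)=\int m_n\le C$. Therefore
$$\liminf_{n\to\infty}\int a_n\langle u_n-u,v_n\rangle\ge-C\sup_{\mathbb T}\|u-J_\eta u\|.$$
The right-hand side tends to zero with $\eta$, because $u(\mathbb T)$ is a compact subset of $D$. By (4),
$$\|u_n-u\|_\tau^2=\int\langle\psi,u_n-u\rangle-(u,u_n-u)_\tau-\int a_n\langle v_n,u_n-u\rangle.$$
It follows that $u_n\to u$ in $V$. The convergence is uniform by the common Lipschitz bound. It then holds in $C^1$, since the gradients are equicontinuous by (3). Thus $u-G*\psi$ inherits the estimates of Lemma 2.1, and it is as small as required once $\varepsilon$ is small.

(C) Let $\beta:=\alpha$ if $\alpha>0$, and let $\beta\in(0,1]$ be arbitrary if $\alpha=0$. In both cases $r^\beta\le C\omega_\alpha(r)$ on $(0,1]$. Assume that the Borel set $E(u)$ has positive $\mathcal H^{k-1+\beta}$-measure, and take $\mu$ from (F1). Put
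$$m_n':=c\sum_{\nu\in\mathbb Z^k}(\rho_{r_n}*\mu)(\cdot+\nu),\qquad0<r_n\le1.$$
For a small $c>0$, independent of $n$, these functions satisfy (2). If $r_n\to0$ slowly enough, they belong to $S_{\lambda_n}$ for large $n$. Then (5) gives
$$c\int_{\mathbb R^k}(\rho_{r_n}*\|v_n\|)\,d\mu=\int m_n'\|v_n\|\le C.$$
By Fatou's lemma there is $t\in E(u)$ with $\liminf_n(\rho_{r_n}*\|v_n\|)(t)<\infty$. Along a subsequence we find $t_n\to t$ such that $v_n(t_n)$ is bounded and weakly convergent. Now
$$v_n(t_n)\in M\big(u_n(t_n)-\lambda_nv_n(t_n)\big),$$
and the argument of $M$ tends to $u(t)$ in norm. Hence $u(t)\in\operatorname{dom}M$, a contradiction. $\square$

To pass from $W^{2,2}$ to $C^2$ without leaving $D$, we use only convex combinations of mollifications.

**Lemma 3.3** *For $\varphi\in C^2(\mathbb T;D)$ and $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. If $u:\mathbb T\to D$ is continuous and $\|u-\varphi\|_{W^{2,2}}<\eta$, then some $\tilde u\in C^2(\mathbb T;D)$ satisfies $\|\tilde u-\varphi\|_{C^2}<\varepsilon$ and $|\{\tilde u\ne u\}|<\varepsilon$.*

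**Proof.** (A) Write $\Pi u:=(u,\nabla u,\nabla^2u)$ and $u_j:=\rho_{2^{-j}}*u$. Let $\sigma_0$ be the modulus of continuity of $\Pi\varphi$. Constants $C$ depend only on $k$, $\rho$ and $\varphi$. Given $R\ge1$, choose $j_0$ and $b>0$ with
$$2R2^{-j_0}\le1,\qquad(2R)^k\big(2b+\sigma_0(2R2^{-j_0})\big)\le1/R.$$
For small $\eta$ we have $\|u_{j_0}-\varphi\|_{C^2}\le C/R$. Also, by the Hardy–Littlewood inequality, the maximal function of $\|\Pi(u-\varphi)\|$ over radii at most $1$ exceeds $b$ only on a set of measure less than $\varepsilon/2$. The theorems of Lebesgue and Egorov give a compact set $F$ disjoint from that set, with $|\mathbb T\setminus F|<\varepsilon$, such that
$$\sigma(r):=\sup_{t\in F,\ 0<r'\le r}\frac1{|B(t,r')|}\int_{B(t,r')}\|\Pi u-\Pi u(t)\|\to0\quad(r\searrow0).$$
We have $\|\Pi u-\Pi\varphi\|\le b$ on $F$ and $\sigma\le2b+\sigma_0$ on $(0,1]$.

For $j\ge j_0$ we define numbers $R_j$ and $\delta_j:=R_j2^{-j}$ with
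$$(2R_j)^k\sigma(2\delta_j)\le1/R_j.\tag{6}$$
Start with $R_{j_0}:=R$. Take $R_{j+1}:=\frac32R_j$ if this value satisfies (6) at the index $j+1$, and $R_{j+1}:=R_j$ otherwise. Then (6) always holds, $\delta_{j+1}\le\frac34\delta_j$, and $R_j\nearrow\infty$ because $\sigma(r)\to0$.

(B) Let $d:=\operatorname{dist}(\cdot,F)$. Choose smooth $\theta_j:\mathbb T\to[0,1]$ with $\theta_j=1$ on $\{d\le\frac45\delta_j\}$, $\theta_j=0$ on $\{d\ge\delta_j\}$ and $|\nabla^l\theta_j|\le C\delta_j^{-l}$ for $l=1,2$. Set
$$U_n:=u_{j_0}+\sum_{j=j_0}^{n-1}\theta_j(u_{j+1}-u_j).$$
Near a point $t$, this map equals $u_{j_0}$ if $d(t)>\delta_{j_0}$, and $u_n$ if $d(t)\le\delta_n$. In the remaining case $\delta_{j+1}<d(t)\le\delta_j$ with $j_0\le j<n$, it equals $(1-\theta_j)u_j+\theta_ju_{j+1}$. In particular, $U_n$ has values in $D$.

Let $d(t)\le\delta_j$ and let $t'\in F$ be nearest to $t$. Since $B(t,2^{-j})\subset B(t',2\delta_j)$, the mean of $\|\Pi u-\Pi u(t')\|$ over $B(t,2^{-j})$ is at most $1/R_j$ by (6). Hence $\Pi u_j(t)$ and $\Pi u_{j+1}(t)$ lie within $C/R_j$ of $\Pi u(t')$.

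The function $\rho_{1/2}-\rho$ is radial with integral zero, so it equals $\Delta\kappa$ for a smooth $\kappa$ supported in the unit ball. Thus $u_{j+1}-u_j=4^{-j}\kappa_{2^{-j}}*\Delta u$, with $\kappa$ rescaled like $\rho$. At $t$ this difference is bounded by $C4^{-j}$ and its gradient by $C2^{-j}$. Consequently, the terms in the product rule containing a derivative of $\theta_j$ are at most $C/R_j$. As $(R_j)$ is nondecreasing, we obtain
$$\|\Pi U_n(t)-\Pi u(t')\|\le C/R_j\qquad\text{whenever }d(t)\le\delta_j,\ j_0\le j\le n.\tag{7}$$

For $n\ge j$ we have $U_n=U_j$ on $\{d>\delta_j\}$. By (7), $\|U_n-U_j\|_{C^2}\le C/R_j$. So $(U_n)$ has a limit $\tilde u\in C^2(\mathbb T;D)$, and $\tilde u=u$ on $F$. The case $j=j_0$ gives $\|\tilde u-\varphi\|_{C^2}\le C/R$, which is less than $\varepsilon$ if $R$ was chosen large. $\square$

We can now prove the positive half of our result.

**Theorem 3.4** *Let $M$ be maximal monotone on a real Hilbert space, let $K\subset\mathbb R^k$ be a convex body, $\varphi\in C^2(K;D)$ and $\varepsilon>0$. Each of the following is satisfied by some map $u:K\to D$:*

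(a) *$u\in C^1$, $\|u-\varphi\|_{C^1}<\varepsilon$ and $\dim E(u)\le k-1$;*

(b) *for a given $\alpha\in(0,1)$: $u\in C^{1,\alpha}$, $\|u-\varphi\|_{C^{1,\alpha}}<\varepsilon$ and $\mathcal H^{k-1+\alpha}(E(u))=0$;*

(c) *$u\in C^2$, $\|u-\varphi\|_{C^2}<\varepsilon$ and $|E(u)|=0$.*

**Proof.** We may assume that $0\in\operatorname{int}K$ and $K\subset(-\frac14,\frac14)^k$. The maps $\varphi(\theta\,\cdot)$ with $\theta<1$ are defined near $K$ and tend to $\varphi$ in $C^2(K)$ as $\theta\nearrow1$. With a cutoff function we form a convex combination of such a map and a constant in $D$, and extend it periodically. It is therefore enough to treat $\mathbb T$ in place of $K$. Then (a) and (b) are contained in Lemma 3.2.

For (c) we construct maps $u^n\in C^2(\mathbb T;D)$ and compact sets $F_n$ with $u^n(F_n)\subset\operatorname{dom}M$, starting from $u^0:=\varphi$ and $F_0:=\emptyset$. Choose a smooth $\chi:\mathbb T\to[0,1]$ which vanishes on $F_n$ and equals $1$ on a compact set $Z$ with $|\mathbb T\setminus(F_n\cup Z)|<2^{-n-1}$. Lemma 3.2 with $\alpha=1$ and Lemma 3.3 provide $\tilde u\in C^2(\mathbb T;D)$ and a compact set $F$ such that
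$$\|\chi(\tilde u-u^n)\|_{C^2}<2^{-n-1}\varepsilon,\qquad\tilde u(F)\subset\operatorname{dom}M,\qquad|\mathbb T\setminus F|<2^{-n-1}.$$
Put $u^{n+1}:=(1-\chi)u^n+\chi\tilde u$ and $F_{n+1}:=F_n\cup(Z\cap F)$. The maps $u^n$ converge in $C^2$ to a map $u$ within $\varepsilon$ of $\varphi$. It agrees with $u^n$ on $F_n$, and $\bigcup_nF_n$ has full measure. $\square$

We turn to the example. Let $X$ be an infinite-dimensional separable real Banach space. By [10] there is a biorthogonal system $(e_{ij},e_{ij}^*)_{i,j\ge1}$ such that $\|e_{ij}^*\|=1$, $\sup\|e_{ij}\|<\infty$, and $X_0:=\operatorname{lin}\{e_{ij}\}$ is dense. If $X$ is a Hilbert space, we take an orthonormal basis. Let $Y$ be a countable weak\* dense subset of the unit ball of $X^*$, and let $(y_j^*,b_j)_{j\ge1}$ enumerate $Y\times\mathbb Q$.

Let $p$ be the $1$-periodic function with $p(s)=s(1-s)$ on $[0,1]$. It is nonnegative, $1$-Lipschitz, and nondifferentiable exactly at the integers. The function $p(s)+s^2$ is convex, since it interpolates $s^2$ linearly between the integers. Define
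$$g_{ij}(x):=(ij)^{-3}4^{-i}p\big(2^i\langle x,y_j^*\rangle+b_j\big),\qquad q_{ij}(x):=(ij)^{-3}\langle x,y_j^*\rangle^2,$$
$$f_{ij}:=ij\,\big(|e_{ij}^*-g_{ij}|+g_{ij}+2q_{ij}\big),\qquad f:=\sum_{i,j}f_{ij}.$$

**Proposition 3.5** *The function $f$ is proper, convex and lower semicontinuous, and $\partial f$ is maximal monotone with dense domain. Every $x\in\operatorname{dom}\partial f$ satisfies*
$$\langle x,e_{ij}^*\rangle=g_{ij}(x)\quad\text{for all but finitely many }(i,j).\tag{8}$$
*If $X$ is a Hilbert space, then $\partial f$ has property (Q).*

**Proof.** The functions $q_{ij}$ and $g_{ij}+q_{ij}$ are convex. Hence
$$f_{ij}=ij\max\{e_{ij}^*+2q_{ij},\ 2(g_{ij}+q_{ij})-e_{ij}^*\}$$
is convex. It is also continuous and nonnegative, so $f$ is convex and lower semicontinuous. As $\sum(ij)^{-2}<\infty$, $f$ is finite on $X_0$. By the theorems of Rockafellar and Brøndsted–Rockafellar (see [11]), $\partial f$ is maximal monotone and its domain is dense in $\operatorname{dom}f$, hence in $X$.

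On bounded sets, $g_{ij}$ and $q_{ij}$ have Lipschitz constants $O((ij)^{-3})$. So for $y\in X_0$ the series
$$d_y(x):=\sum_{i,j}\big(f_{ij}(x+y)-f_{ij}(x)\big)$$
converges locally uniformly on $X$ and defines a continuous function. Every $(x,x^*)\in\operatorname{gph}\partial f$ satisfies
$$\forall y\in X_0:\quad\langle y,x^*\rangle\le d_y(x).\tag{9}$$
We show that (9) implies (8). Suppose that $\langle x,e_{ij}^*\rangle-g_{ij}(x)$ is nonzero, with sign $\varsigma$. For $y=-t\varsigma e_{ij}$ with small $t>0$, biorthogonality and the Lipschitz bounds give $d_y(x)\le(C-ij)t$, where $C$ does not depend on $(i,j)$. By (9), $ij\le C+\|x^*\|\sup\|e_{ij}\|$. Only finitely many pairs satisfy this.

Now let $X$ be a Hilbert space and $x^*\in\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}\partial f(B(x,\delta))$. The continuity of $d_y$ gives (9), hence (8), hence $f(x)<\infty$. For $z\in\operatorname{dom}f$ let $y_n\in X_0$ be the partial sums of the orthonormal expansion of $z-x$. Both $\sum ij|\langle x,e_{ij}\rangle|$ and $\sum ij|\langle z,e_{ij}\rangle|$ are finite, so $f(x+y_n)\to f(z)$ by dominated convergence. Then (9) yields $\langle z-x,x^*\rangle\le f(z)-f(x)$. Thus $x^*\in\partial f(x)$. $\square$

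The equations (8) force the lower bounds.

**Theorem 3.6** *Let $X$ be an infinite-dimensional separable real Banach space and let $M:=\partial f$ be as above. Let $\Omega\subset\mathbb R^k$ be open and connected, and let $u:\Omega\to X$.*

(a) *If $u$ is nonconstant and of class $C^{1,\alpha}$, where $0\le\alpha\le1$, then $\dim E(u)\ge k-1+\alpha$.*

(b) *If $u$ is an immersion of class $C^{2,\alpha}$, where $0<\alpha\le1$, then $\dim(\Omega\setminus E(u))=0$.*

**Proof.** By (8), $\Omega\setminus E(u)$ is covered by the relatively closed sets
$$F_n:=\{t\in\Omega\mid\langle u(t),e_{ij}^*\rangle=g_{ij}(u(t))\text{ whenever }ij\ge n\},\qquad n\in\mathbb N.$$

(A) We begin with (a) for $k=1$, and show in addition that $E(u)\ne\emptyset$. Choose $y^*\in Y$ such that $\langle u',y^*\rangle$ is nonzero at some point. After restriction to a compact interval and a bi-Lipschitz $C^{1,\alpha}$ change of parameter, we have $\langle u(s),y^*\rangle=s$. Fix $j$ with $(y_j^*,b_j)=(y^*,0)$ and put
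$$\xi_i(s):=\langle u(s),e_{ij}^*\rangle,\qquad h_i(s):=g_{ij}(u(s))=(ij)^{-3}4^{-i}p(2^is).$$
The function $\xi_i$ is $C^1$, whereas $h_i$ has a corner at each point of $2^{-i}\mathbb Z$. So no $F_n$ contains a subinterval, and $E(u)\ne\emptyset$ by Baire's theorem.

Let $\alpha>0$ and let $L>0$ be a Hölder constant of $u'$, hence of every $\xi_i'$. Set
$$\vartheta_i:=(ij)^{-3}2^{-i},\qquad r_i:=\tfrac14\min\{2^{-i},(\vartheta_i/L)^{1/\alpha}\}.$$
Consider a window $[s_0-r_i,s_0+r_i]$ in our interval, with $s_0\in2^{-i}\mathbb Z$. We have $h_i'\le-\vartheta_i/2$ inside its left half and $h_i'\ge\vartheta_i/2$ inside its right half. If $\xi_i-h_i$ had two zeros in each half, Rolle's theorem would give $\vartheta_i\le L(2r_i)^\alpha<\vartheta_i$. Hence the window contains a compact interval of length $r_i/3$ on which $\xi_i-h_i$ has no zero. Select one in each window and call it an interval of level $i$. Distinct intervals of level $i$ are at least $2^{-i-1}$ apart, and a point lying in intervals of infinitely many levels belongs to $E(u)$.

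Take a rapidly increasing sequence $(i_n)$ with $i_n/i_{n-1}\to\infty$. Let $E_0$ be one interval of level $i_0$, and let $E_n$ be the union of the intervals of level $i_n$ contained in $E_{n-1}$. Then (F3) applies with
$$m_n:=\lfloor2^{i_n}r_{i_{n-1}}/6\rfloor\ge2,\qquad\varepsilon_n:=2^{-i_n-1}.$$
Since $-\log_2r_i=(1/\alpha+o(1))\,i$, we have
$$\log_2m_{n-1}=(1+o(1))\,i_{n-1},\qquad-\log_2(m_n\varepsilon_n)=(1/\alpha+o(1))\,i_{n-1}.$$
Therefore $\dim E(u)\ge\alpha$.

(B) Let $k\ge2$. Some partial derivative of $u$, say the first, vanishes nowhere on a cube in $\Omega$. By Part (A), every section of $E(u)$ in this cube parallel to the first axis is nonempty and has dimension at least $\alpha$. It has positive $\mathcal H^\beta$-measure for $\beta=0$ and for $0<\beta<\alpha$. Now (F2) proves (a).

(C) For (b) it suffices to show that every compact set $Z\subset F_n$ has dimension zero. Let $N$ be the dimension of the space of polynomials of degree at most two on $\mathbb R^k$, and fix $\ell\in\mathbb N$. We claim that, for all large $i$, no ball of radius $2^{-i}$ contains $N+1$ points of $Z$ with mutual distances at least $2^{-i-\ell}$.

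Otherwise there are such points $t_i^0,\dots,t_i^N$ for infinitely many $i$. Choose unit vectors $c_i\in\mathbb R^{N+1}$ with $\sum_lc_i^lP(t_i^l)=0$ for all polynomials $P$ of degree at most two. Along a subsequence,
$$t_i^0\to\bar t\in Z,\qquad2^i(t_i^l-t_i^0)\to z^l,\qquad c_i\to c\ne0,$$
and the $z^l$ are distinct. Taylor's formula gives
$$\Big\|\sum_lc_i^lu(t_i^l)\Big\|\le C2^{-i(2+\alpha)}.\tag{10}$$

The vectors $\nabla u(\bar t)z^l$ are distinct. Hence there is $y^*\in Y$ such that the numbers $\zeta_l:=\langle\nabla u(\bar t)z^l,y^*\rangle$ are distinct modulo $1$. Indeed, this condition is weak\* open, and it holds for small functionals separating these vectors. Passing to a further subsequence, we may assume that $2^i\langle u(t_i^0),y^*\rangle\to\zeta$ modulo $1$. Then $2^i\langle u(t_i^l),y^*\rangle\to\zeta+\zeta_l$ modulo $1$.

Given $b\in\mathbb Q$, take $j$ with $(y_j^*,b_j)=(y^*,b)$. Apply $e_{ij}^*$ to the sum in (10). As the points lie in $F_n$, we get for large $i$
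$$\Big|\sum_lc_i^l\,p\big(2^i\langle u(t_i^l),y^*\rangle+b\big)\Big|\le C(ij)^32^{-i\alpha}.$$
Letting $i\to\infty$ gives $\sum_lc^lp(\zeta+\zeta_l+b)=0$. This holds for every rational $b$, and hence for every real $b$. At $b=-\zeta-\zeta_l$ all summands except the $l$-th are differentiable in $b$, so $c^l=0$. This contradicts $c\ne0$ and proves the claim.

By the claim, for large $i$ the part of $Z$ in any ball of radius $2^{-i}$ is covered by $N$ balls of radius $2^{-i-\ell}$. Iteration gives $\dim Z\le(\log_2N)/\ell$. Since $\ell$ is arbitrary, $\dim Z=0$. $\square$

Combining the two theorems, we obtain the exact bounds.

**Corollary 3.7** *Let $H$ be an infinite-dimensional separable real Hilbert space, let $K\subset\mathbb R^k$ be a convex body and $0\le\alpha\le1$. Then $s=k-1+\alpha$ is the least number with the following property: for every maximal monotone $M$ on $H$, every $\varphi\in C^2(K;D)$ is a $C^{1,\alpha}$-limit of maps $u$ with $\dim E(u)\le s$. In Theorem 3.4 (c), the map $u$ cannot be required to be of class $C^{2,\beta}$ for any $\beta>0$, even if $\varphi$ is affine. Both statements remain true if only densely defined subdifferentials with property (Q) are admitted.*

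**Proof.** The upper bound is Theorem 3.4. For the remaining assertions take $M=\partial f$ from Proposition 3.5, so that $D=H$, and let $\varphi$ be affine and injective. Every map sufficiently $C^1$-close to $\varphi$ is an immersion, and Theorem 3.6 applies on $\operatorname{int}K$. $\square$
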